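# THE BEST KERNEL FOR A REPEATED JACKKNIFE OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackknifing a univariate density estimate $m-1$ times turns a symmetric nonnegative kernel into a kernel of order $2m$. We minimize the asymptotic mean squared error over the starting kernel and over the ratios of the bandwidths, allowing the ratios to tend to one. At orders four and six the result is the polynomial kernel of Gasser, Müller and Mammitzsch. At every even order from eight on, the jackknife does strictly better than that kernel. The best starting kernel then has compact support and infinitely many zeros, which accumulate at the ends of the support. As the order increases, the efficiency of the polynomial kernel relative to the best jackknife tends to $\sqrt{8/(\pi e)}=0.9678\ldots$.

*Keywords and Phrases:* generalized jackknife, higher order kernels, optimal kernels, obstacle problem, asymptotic efficiency.

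## 1. Introduction

The bias of a kernel density estimate can be reduced by combining estimates with different bandwidths, as proposed by Schucany and Sommers (1977). Rustagi and Dynin obtain such a combination from pseudovalues. They show that when the ratio of the two bandwidths tends to one, a kernel $K$ of order $r$ is in effect replaced by $[zK'(z)+(r+1)K(z)]/r$, and they optimize the ratio for a given $K$. Jones and Foster (1993) compare constructions of this kind. Wand and Schucany (1990) and Ascoli (2018) raise a fixed kernel to arbitrary order.

The choice of kernel has a separate literature. Epanechnikov (1969) found the best nonnegative kernel. At higher orders the problem degenerates, because the leading bias coefficient can be made arbitrarily small with bounded variance (Mynbaev et al., 2014). Gasser, Müller and Mammitzsch (1985) therefore restricted attention to kernels with the least possible number of sign changes. Granovsky and Müller (1989) proved that the polynomial kernels of that paper are optimal in this class; see also Berlinet (1993). These kernels are the usual standard of efficiency. Calonico, Cattaneo and Farrell (2018, supplement) note that bias-corrected kernels outside the class can have smaller constants.

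Since the formula of Rustagi and Dynin holds at every order, it can be applied repeatedly. In this paper we ask which symmetric nonnegative kernel one should start from, and how good the result can be. We first show that the question is well posed without any condition on sign changes. The kernels produced by the jackknife include all symmetric kernels with the least number of sign changes. For each of them, the leading bias coefficient also bounds the exact bias at every bandwidth.

The best kernel to jackknife zero, one or two times is proportional to $(1-z^2)_+$, $(1-z^2)_+^2$ or $(1-z^2)_+^3$. The first case is Epanechnikov's, and the other two are short verifications. Our main results concern what comes next. Theorem 3.2 shows that the pattern fails for three or more steps, where the best kernel has infinitely many zeros and strictly improves on the classical optimum. Theorem 4.1 gives the exact limit of the improvement. We have not found these results in the literature.

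The accumulation of zeros is analogous to the chattering found by Robbins (1980) for control problems with a third order state constraint. The proof of compact support uses the hole-filling device of Widman (1971). The kernels constructed in Section 4 are modelled on the filter of Butterworth (1930), and their positivity is proved by the saddlepoint method of Daniels (1954).

## 2. Pseudovalues and Jackknife Kernels

Let $X_1,\dots,X_n$ be independent with density $f$. Fix $m\ge2$ and write $k=m-1$. The starting kernel $K$ is assumed to have the following properties:

(i) $K$ is an even probability density,

(ii) $\int z^{2m}K(z)\,dz<\infty$,

(iii) $\int K(z)^2dz<\infty$.

Take distinct positive numbers $\beta_0,\dots,\beta_k$, and delete $k$ observations one after another. After $i$ deletions, compute the kernel estimate with bandwidth $\beta_ih$. A pseudovalue is the combination of these $m$ estimates with the weights $w_i$ below. The average of all pseudovalues is

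$$f_J(x)=\frac1{nh}\sum_{j=1}^nL\Big(\frac{x-X_j}h\Big),$$

where $L$ is the kernel

$$L_\beta(z)=\sum_{i=0}^k\frac{w_i}{\beta_i}K\Big(\frac z{\beta_i}\Big),\qquad w_i=\prod_{j\ne i}\frac{\beta_j^2}{\beta_j^2-\beta_i^2}.\tag{2.1}$$

For $m=2$ this is the estimate of Rustagi and Dynin. Applying their limiting formula with $r=2,4,\dots,2k$ gives instead

$$J_mK=\prod_{j=1}^k\frac{z\,\frac d{dz}+2j+1}{2j}\;K.\tag{2.2}$$

We treat (2.1) and (2.2) together by inverting $J_m$. For an even square integrable $L$, put

$$g(u)=k!\sqrt u\,L(\sqrt u),\qquad y(u)=\int_0^u\frac{(u-v)^{k-1}}{(k-1)!}g(v)\,dv,\qquad K(z)=|z|^{1-2m}y(z^2).\tag{2.3}$$

Then $V(y)=\int_0^\infty (y^{(k)})^2u^{-3/2}du$ equals $k!^2\int L^2$. By the Cauchy–Schwarz inequality,

$$|y^{(j)}(u)|\le C\,V(y)^{1/2}u^{k-j+1/4},\qquad 0\le j<k.\tag{2.4}$$

In the variable $u=z^2$, the operator (2.2) is $K\mapsto u^{-1/2}(u^{k+1/2}K)^{(k)}/k!$. Hence the function $K$ in (2.3) solves $J_mK=L$ for $z\neq0$. It is the only even solution integrable at the origin, since the homogeneous solutions are combinations of $|z|^{-3},|z|^{-5},\dots,|z|^{1-2m}$. We call it the *parent* of $L$.

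Let $\mathcal J_m$ be the class of even square integrable $L$, with $\int(1+z^{2m})|L|<\infty$, whose parent satisfies (i) and (ii). We use the Mellin transforms and the polynomial

$$Q(s)=\int|z|^{2s}L(z)\,dz,\qquad M(s)=\int|z|^{2s}K(z)\,dz,\qquad P(s)=\prod_{j=1}^k\Big(1-\frac sj\Big).$$

**Lemma 2.1** Let $L$ be even and square integrable, with $\int(1+z^{2m})|L|<\infty$ and parent $K$. Then $Q(s)=P(s)M(s)$ for $-1/4<\operatorname{Re}s<1$. If $L\in\mathcal J_m$, the identity holds for $-1/4<\operatorname{Re}s\le m$.

*Proof:* We have $k!\,Q(s)=\int_0^\infty g(v)v^{s-1}dv$, which converges absolutely for $-1/4<\operatorname{Re}s\le m$, and $M(s)=\int_0^\infty y(u)u^{s-m}du$. For $\operatorname{Re}s<1$,

$$\int_v^\infty\frac{(u-v)^{k-1}}{(k-1)!}u^{s-m}du=\frac{v^{s-1}}{k!\,P(s)}.$$

Fubini's theorem gives the first claim. The second follows by analytic continuation and continuity. ∎

Thus $L\in\mathcal J_m$ has $Q(0)=1$, $Q(1)=\dots=Q(k)=0$ and $Q(m)=(-1)^kM(m)\ne0$. It is therefore a kernel of order $2m$. Write

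$$R(L)=\int L^2,\qquad \mu(L)=\Big|\int z^{2m}L\Big|=\int z^{2m}K,\qquad T(L)=R(L)\,\mu(L)^{1/(2m)}.$$

**Theorem 2.1**

(a) If $K$ satisfies (i)–(iii), then $L_\beta\in\mathcal J_m$. Its parent is the density of $ZS^{-1/2}$. Here $Z$ has density $K$, $S=\sum U_i\beta_i^{-2}$, and $(U_0,\dots,U_k)$ is uniform on the simplex and independent of $Z$.

(b) Every even square integrable kernel of order $2m$, with $\int z^{2m}|L|<\infty$ and exactly $k$ sign changes on $(0,\infty)$, belongs to $\mathcal J_m$.

(c) If $L\in\mathcal J_m$ and $f$ has a bounded continuous derivative of order $2m$, then for every $h>0$

$$|\operatorname{Bias}f_J(x)|\le\frac{\mu(L)h^{2m}}{(2m)!}\sup|f^{(2m)}|.$$

*Proof:* We use two standard facts about divided differences (de Boor, 2005). The first is the Hermite–Genocchi formula $\phi[a_0,\dots,a_k]=E\phi^{(k)}(\sum U_ia_i)/k!$. The second is that, for $\phi(v)=(u-v)_+^{k-1}$, the quantity $(-1)^k\phi[a_0,\dots,a_k]$ is a nonnegative multiple of a B-spline in $u$.

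(a) Take $a_i=\beta_i^{-2}$ and $\phi(a)=a^{k-s}$. Then

$$\sum w_i\beta_i^{2s}=\phi[a_0,\dots,a_k]=P(s)\,ES^{-s}.\tag{2.5}$$

By Lemma 2.1 the parent of $L_\beta$ has transform $M(s)ES^{-s}$. The uniqueness theorem for Mellin transforms identifies it.

(b) Let $g$ change sign at $v_1,\dots,v_k$. The moment conditions say that $g$ is orthogonal to all polynomials of degree less than $k$. Subtract from $\phi(v)=(u-v)_+^{k-1}$ its interpolating polynomial at the $v_i$. This gives

$$(k-1)!\,y(u)=\int_0^\infty\phi[v_1,\dots,v_k,v]\;g(v)\prod_i(v-v_i)\,dv.$$

So $K$ has constant sign, and $M(0)=Q(0)=1$ shows that it is a density. Orthogonality also gives $(k-1)!\,y(u)=-\int_u^\infty(u-v)^{k-1}g(v)\,dv$. Therefore $\int z^{2m}K=\int y\le\int z^{2m}|L|<\infty$.

(c) By Taylor's formula the bias is $h^{2m}\int\Pi(z)f^{(2m)}(x-hz)\,dz$, where

$$\Pi(z)=\int_{|z|}^\infty\frac{(t-|z|)^{2m-1}}{(2m-1)!}L(t)\,dt.$$

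For $m-\frac12<\operatorname{Re}s\le m$, Fubini's theorem and Lemma 2.1 give

$$\int|z|^{2s-2m}\Pi(z)\,dz=Q(s)\frac{\Gamma(2s-2m+1)}{\Gamma(2s+1)}=\frac{(-1)^kM(s)}{2^kk!\;2s\prod_{j=1}^m(2s-2j+1)}.$$

Each factor $1/(2s-c)=\int_0^1t^{2s-c-1}dt$ is the transform of a positive measure, so $(-1)^k\Pi\ge0$. Taking $s=m$ gives $\int|\Pi|=\mu(L)/(2m)!$. ∎

Suppose that $f$ is as in (c) and $f(x)f^{(2m)}(x)\ne0$. The asymptotic mean squared error of $f_J(x)$ is

$$\frac{f(x)R(L)}{nh}+\Big[\frac{\mu(L)h^{2m}f^{(2m)}(x)}{(2m)!}\Big]^2.$$

Its minimum over $h$ is $[T(L)/n]^{4m/(4m+1)}$ times a factor that does not involve $L$. So $T(L)$ is proportional to the sample size needed for a given accuracy. It does not change when $L$ is rescaled. Our object is

$$T_m=\inf\{T(L):L\in\mathcal J_m\}.$$

## 3. Properties of the Best Jackknife Kernel

Let $G_m$ be the kernel of Gasser, Müller and Mammitzsch. It is the unique kernel of order $2m$ that is supported on $[-1,1]$, vanishes at $\pm1$, and is an even polynomial of degree $2m$ on its support. The operator $J_m$ has order $m-1$ and multiplies each power of $z$ by a constant. It follows that

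$$G_m=J_m\big[c_m(1-z^2)_+^m\big],\qquad c_m=\frac{\Gamma(m+3/2)}{\sqrt\pi\,m!}.\tag{3.1}$$

**Theorem 3.1** For every $m\ge2$, the infimum $T_m$ is attained by a kernel $L_m^*\in\mathcal J_m$ which is unique up to scale. Both $L_m^*$ and its parent $K_m^*$ have compact support. For $m=2$ and $m=3$, $L_m^*=G_m$.

*Proof:* The functions $y$ of the form (2.3) make up a Hilbert space with norm $V^{1/2}$. Let $\mathcal C$ be the cone of its nonnegative integrable elements. For $y\in\mathcal C$, $y\neq0$, put

$$A(y)=\int_0^\infty u^{-m}y\,du,\qquad B(y)=\int_0^\infty y\,du,\qquad \tau(y)=\frac{V(y)}{k!^2A(y)^2}\Big(\frac{B(y)}{A(y)}\Big)^{1/(2m)}.$$

If $y$ corresponds to $L\in\mathcal J_m$, then $A(y)=1$ and $\tau(y)=T(L)$.

Replacing $y$ by $c\lambda^ky(u/\lambda)$ multiplies $V$, $A$, $B$ by $c^2\lambda^{-1/2}$, $c$, $c\lambda^m$ respectively, and leaves $\tau$ fixed. For $\alpha,\gamma>0$, the minimum of $\frac12V-\alpha A+\gamma B$ over these rescalings is

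$$-\max_{\lambda>0}\frac{\lambda^{1/2}(\alpha A-\gamma\lambda^mB)_+^2}{2V}=-\frac{C(m,\alpha,\gamma)}{\tau(y)},\qquad C(m,\alpha,\gamma)>0.$$

So, up to rescaling, $\tau$ and $\frac12V-\alpha A+\gamma B$ have the same minimizers in $\mathcal C$. We work with

$$\Phi(y)=\tfrac12V(y)+\int_0^\infty(1-u^{-m})\,y\,du.$$

*Existence and uniqueness.* By (2.4), $\int_0^1u^{-m}y\le CV^{1/2}$. A minimizing sequence is therefore bounded in norm, and a subsequence converges weakly, hence pointwise. Dominated convergence on $(0,1)$ and Fatou's lemma on $(1,\infty)$ show that the limit $y$ lies in $\mathcal C$ and minimizes $\Phi$. It is unique because $\Phi$ is strictly convex. It is nonzero because the minimum is negative.

*Compact support.* Put $\Psi(a)=\int_a^\infty[u^{-3/2}(y^{(k)})^2+y]\,du$. Take $a\ge2$, $0<\ell\le1$ and $I=[a,a+\ell]$. Let $0\le\chi\le1$ be smooth, equal to 1 to the left of $I$ and to 0 to the right of $I$, with $|\chi^{(j)}|\le C\ell^{-j}$ for $j\le k$. Since $1-u^{-m}\ge\frac12$ for $u\ge2$, the inequality $\Phi(y)\le\Phi(\chi y)$ gives

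$$\Psi(a+\ell)\le\int_Iu^{-3/2}\big[(\chi y)^{(k)}\big]^2du.$$

The usual interpolation inequality, scaled to $I$, reads

$$\ell^{2j}\int_I(y^{(j)})^2\le C\Big[\ell^{2k}\int_I(y^{(k)})^2+\ell^{-1}\Big(\int_Iy\Big)^2\Big],\qquad 0\le j\le k.$$

The weight $u^{-3/2}$ is at most 1 on $I$ and varies there by a bounded factor. Leibniz's rule therefore gives, with $C_1$ depending only on $m$,

$$\Psi(a+\ell)\le C_1[\Psi(a)-\Psi(a+\ell)]+C_1\ell^{-2k-1}\Psi(a)^2.$$

If $\Psi(a)>0$, choose $\ell^{2k+1}=2C_1\Psi(a)$, which is at most 1 for large $a$. Then

$$\Psi(a+\ell)\le\frac{C_1+1/2}{C_1+1}\Psi(a).$$

On iterating, $\Psi$ decreases geometrically and the steps $\ell$ have a finite sum. Hence $\Psi$ vanishes at a finite point, and $y$ has bounded support. The kernel corresponding to $y/A(y)$ thus belongs to $\mathcal J_m$, and it is $L_m^*$. In particular,

$$T_m=\min\{\tau(y):y\in\mathcal C,\ y\ne0\}.\tag{3.2}$$

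*The cases $m=2,3$.* Let $y_0=u^{m-1/2}(1-u)_+^m$ and $W_0=u^{-3/2}y_0^{(k)}$. On $(0,1)$,

$$W_0=\tfrac12(3u^{-1}-10+7u)\quad(m=2),\qquad W_0=\tfrac14(15u^{-1}-105+189u-99u^2)\quad(m=3).$$

In both cases $W_0(1)=0$, and for $m=3$ we have $W_0'(1-)=-6$. Integrate by parts, using (2.4) at the origin. For every $y\in\mathcal C$,

$$\int_0^\infty W_0\,y^{(k)}=\int_0^1(\alpha u^{-m}-\gamma)\,y\,du+\delta\,y(1).$$

Here $(\alpha,\gamma,\delta)=(\frac32,\frac72,0)$ for $m=2$, and $(\frac{15}2,\frac{99}2,6)$ for $m=3$. Since $\gamma>\alpha$, the right side is at least $\alpha A(y)-\gamma B(y)$, with equality for $y=y_0$. The left side is the inner product of $y$ and $y_0$. Hence

$$\tfrac12V(y)-\alpha A(y)+\gamma B(y)\ge-\tfrac12V(y_0),$$

with equality at $y_0$. By (3.1), $L_m^*=G_m$. ∎

The next theorem shows that the solution has a different form at all higher orders.

**Theorem 3.2** Let $m\ge4$. There are points $0<z_1<z_2<\cdots$, increasing to a finite limit $z_\infty$, with the following properties.

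(a) $K_m^*$ is continuous, vanishes at $\pm z_1,\pm z_2,\dots$ and for $|z|\ge z_\infty$, and is positive elsewhere.

(b) $L_m^*$ is continuous and changes sign infinitely often. On $[-z_1,z_1]$ and on each $[z_j,z_{j+1}]$ it agrees with an even polynomial of degree $2m$.

(c) $T_m<T(G_m)$.

*Proof:* Let $y$ minimize $\Phi$, let $b$ be the right end of its support, and put $W=u^{-3/2}y^{(k)}$. We may add to $y$ any nonnegative test function on $(0,\infty)$. We may also add a small multiple, of either sign, of any test function supported in $\{y>0\}$. Therefore, as distributions on $(0,\infty)$,

$$(-1)^kW^{(k)}=u^{-m}-1+\nu,\tag{3.3}$$

where $\nu$ is a locally finite nonnegative measure carried by $\{y=0\}$. It follows that $W\in C^{k-2}(0,\infty)$ and $y\in C^{2k-2}(0,\infty)$. All these derivatives vanish on $[b,\infty)$. Put $D=(-1)^kW^{(k-2)}$, so that $D''=u^{-m}-1+\nu$.

*The zeros of $y$ in $(0,b)$ can accumulate only at $b$.* The function $D$ is strictly convex on $(0,1]$. Hence $b\ge1$, and $D$ has at most two zeros in $(0,1]$. By Rolle's theorem $y$ has at most $2k$ zeros there.

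Suppose that zeros of $y$ accumulate at $a\in[1,b)$. Then $y,y',\dots,y^{(k-1)}$ vanish at $a$, so $y1_{(0,a]}\in\mathcal C$. This truncation lowers $\Phi$ by at least $\int_a^b(1-u^{-m})y>0$, which is impossible.

*There are infinitely many zeros.* Suppose that $y$ has exactly $r<\infty$ zeros in $(0,b)$. We count the distinct zeros of $D$ in $(0,b]$ in two ways.

Since $y\ge0$, the derivative $y'$ vanishes at each of the $r$ zeros. It also vanishes inside each of the $r+1$ intervals into which they divide $(0,b)$. So $y'$ has at least $2r+1$ zeros in $(0,b)$. By (2.4), each of $y',\dots,y^{(k-1)}$ vanishes at $0$ as well as at $b$. Each differentiation up to order $k$ therefore gains a zero, and $W$ has at least $2r+k$ zeros in $(0,b)$. Because $W,\dots,W^{(k-2)}$ vanish at $b$, no zero is lost in the next $k-2$ differentiations. Thus $D$ has at least $2r+k+1$ zeros in $(0,b]$.

On the other hand, the zeros of $y$ cut $(1,b]$ into at most $r+1$ half-open intervals. On the closure of each, $D$ is strictly concave, so each contains at most two zeros of $D$. The interval $(0,1]$ also contains at most two. If it does contain two, then $D(1)\ge0$ by convexity, and the first concave interval contains at most one. Thus $D$ has at most $2r+3$ zeros in $(0,b]$.

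The two counts give $k\le2$, contrary to $m\ge4$. So the zeros form a sequence $z_1^2<z_2^2<\cdots$ tending to $b=z_\infty^2$.

*Form of the kernel.* On each interval where $y>0$, equation (3.3) shows that $uW$ is a polynomial in $u$ of degree $m$ with constant term $1/k!$. Now $L_m^*(\sqrt u)$ is a positive multiple of $uW$. So $L_m^*$ is continuous and piecewise polynomial as stated, with $L_m^*(0)>0$. By (2.3), $K_m^*$ is a polynomial near $0$ and is positive at $0$. This proves (a).

If $y^{(k)}$ had constant sign on some interval $(a,b)$, then integrating $k$ times from $b$ would show that $y$ has no zero in $(a,b)$. This completes (b).

Finally, the parent of $G_m$ has no zero inside its support. So (c) follows from the uniqueness in Theorem 3.1. ∎

**Corollary:** For every $m\ge2$, $T_m$ is the infimum of $T(L_\beta)$ over all $K$ satisfying (i)–(iii) and all distinct $\beta_0,\dots,\beta_k$. It is approached by taking $K=K_m^*$ and letting every $\beta_i$ tend to 1. For $m\ge4$ it is not attained with distinct $\beta_i$.

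*Proof:* Theorem 2.1(a) gives $T(L_\beta)\ge T_m$. The kernel $K_m^*$ is bounded, so it satisfies (iii). For $K=K_m^*$, (2.5) and Lemma 2.1 give

$$L_\beta(z)=E\big[S^{1/2}L_m^*(zS^{1/2})\big].$$

As the $\beta_i$ tend to 1, $S\to1$ uniformly. Hence $L_\beta\to L_m^*$ in $L^2$ and $\mu(L_\beta)\to\mu(L_m^*)$.

Now let $m\ge4$ and suppose $T(L_\beta)=T_m$ for some $K$ and distinct $\beta_i$. After rescaling,

$$K_m^*(z)=E\big[S^{1/2}K(zS^{1/2})\big].$$

The density of $S$ is a B-spline, which is bounded and is positive inside its support $[s_0,s_1]$. Both sides are thus continuous for $z>0$. Each zero $z_j$ forces $K=0$ almost everywhere on $(z_j\sqrt{s_0},\,z_j\sqrt{s_1})$. For large $j$ consecutive intervals of this form overlap. Then $K_m^*=0$ on $[z_j,z_{j+1}]$, contrary to Theorem 3.2(a). ∎

## 4. Efficiency Bounds for Jackknife Estimates

We now determine how much is gained at high order.

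**Theorem 4.1** As $m\to\infty$,

$$T(G_m)\sim\frac m\pi,\qquad T_m\sim\frac m\pi\sqrt{\frac8{\pi e}}.$$

Hence $T_m/T(G_m)\to\sqrt{8/(\pi e)}$.

The upper bound for $T_m$ requires a nonnegative function with a prescribed Laplace transform, which we prepare first. For $\operatorname{Re}p>0$ let

$$\Lambda(p)=\frac2\pi\int_0^1\frac{\arctan(pt)}t\,dt,\qquad\text{so that}\qquad\Lambda'(p)=\frac{2\arctan p}{\pi p}=\frac2\pi\int_1^\infty\frac{dv}{p^2+v^2}.$$

In this half plane $\operatorname{Re}\arctan p>0$ and $\arctan p+\arctan(1/p)=\pi/2$. It follows that

$$\Lambda(p)=\log p+\Lambda(1/p),\qquad\operatorname{Re}\Lambda(p)\ge\max(0,\log|p|).\tag{4.1}$$

Put $N=m-\frac12$ and

$$\rho(u)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}e^{pu-N\Lambda(p)}dp.$$

By (4.1) the integral converges and does not depend on $\sigma>0$. The function $\rho$ is real and continuous, vanishes for $u\le0$, and has Laplace transform $e^{-N\Lambda}$. Letting $\sigma\to0$ gives $|\rho|\le\frac1{2\pi}\int\min(1,|\xi|^{-N})\,d\xi\le1$.

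**Lemma 4.1** Let $0<c<2/\pi$. For all large $N$, $\rho>0$ on $(0,cN]$.

*Proof:* On $(0,\infty)$, $\Lambda'$ decreases from $2/\pi$ to $0$. Define $\sigma_0$ by $\Lambda'(\sigma_0)=c$. Given $0<u\le cN$, choose $\sigma\ge\sigma_0$ with $N\Lambda'(\sigma)=u$. Then $\rho(u)$ is a positive multiple of $\int e^{-N\varphi(t)}dt$, where

$$\varphi(t)=\Lambda(\sigma+i\sigma t)-\Lambda(\sigma)-i\sigma t\Lambda'(\sigma).$$

The real part of $\varphi$ is even, and the integral formula for $\Lambda'$ gives

$$\frac d{dt}\operatorname{Re}\varphi(t)=\frac{4t}\pi\int_{1/\sigma}^\infty\frac{dw}{[1+(w-t)^2][1+(w+t)^2]}.$$

For $t\ge0$, restrict the integral to $1/\sigma_0\le w-t\le1/\sigma_0+1$. This yields

$$\operatorname{Re}\varphi(t)\ge c_1\log(1+t^2),$$

where $c_1>0$ depends only on $\sigma_0$.

Next,

$$\varphi'(t)=\frac{2i}\pi\Big[\frac{\arctan(\sigma+i\sigma t)}{1+it}-\arctan\sigma\Big]$$

is bounded for complex $|t|\le\frac12$, uniformly in $\sigma$. By Cauchy's estimates, $\varphi(t)=vt^2/2+O(|t|^3)$ uniformly near $0$. Here $v=-\sigma^2\Lambda''(\sigma)$ is real and bounded, and $v\ge2c_1$ by the preceding inequality.

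When $c_1N\ge1$ we have $|e^{-N\varphi(x/\sqrt N)}|\le(1+c_1x^2)^{-1}$. Dominated convergence now gives

$$\sqrt N\int e^{-N\varphi(t)}dt-\sqrt{2\pi/v}\to0$$

uniformly in $\sigma\ge\sigma_0$. The lemma follows. ∎

*Proof of Theorem 4.1:*

*The polynomial kernel.* Write $G_m=\ell_0+\dots+\ell_mz^{2m}$ on $[-1,1]$. The moment conditions give $R(G_m)=\ell_0+(-1)^k\ell_m\,\mu(G_m)$. From (3.1) and

$$J_mz^{2i}=\frac{\Gamma(m+i+1/2)}{k!\,\Gamma(i+3/2)}z^{2i},$$

we obtain

$$\mu(G_m)=\frac{\Gamma(m+\frac12)\Gamma(m+\frac32)}{\sqrt\pi\,\Gamma(2m+\frac32)},\qquad R(G_m)=\frac{4m}{4m+1}\cdot\frac{2\,\Gamma(m+\frac12)\Gamma(m+\frac32)}{\pi\,m!\,k!}.$$

By Stirling's formula, $\mu(G_m)^{1/(2m)}\to\frac12$ and $R(G_m)\sim2m/\pi$.

*Lower bound for $T_m$.* Scale $L=L_m^*$ so that $\mu(L)=1$, and hence $R(L)=T_m$. Since $L$ is bounded with compact support, $Q$ is bounded and analytic on the closed strip $-\frac14\le\operatorname{Re}s\le m$. Let $d=m+\frac14$ be its width and put $\theta=\pi/(4d)$. Harmonic measure at $s=0$ has densities

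$$\omega_\mp(t)=\frac1{2d}\,\frac{\sin\theta}{\cosh(\pi t/d)\mp\cos\theta}$$

on the left and right edges. The left edge has mass $\kappa=1-1/(4d)$.

The function $Q$ vanishes at $j=1,\dots,k$. Divide it by the factors

$$\frac{\sin[\pi(s-j)/(2d)]}{\sin[\pi(s+j+\frac12)/(2d)]},$$

which have modulus one on both edges. The quotient is bounded and analytic, and the logarithm of its modulus is subharmonic. Since $Q(0)=1$,

$$\Sigma:=\sum_{j=1}^k\log\frac{\sin[\pi(j+\frac12)/(2d)]}{\sin[\pi j/(2d)]}\le I_-+I_+,\tag{4.2}$$

where $I_-=\int\omega_-(t)\log|Q(-\frac14+it)|\,dt$ and $I_+=\int\omega_+(t)\log|Q(m+it)|\,dt$. We estimate the three terms in turn.

Write $\sin x=x\cdot(\sin x/x)$ in $\Sigma$. The first factors contribute $\log\prod_j(1+\frac1{2j})=\frac12\log(4m/\pi)+o(1)$. The second factors contribute a Riemann sum for $\frac12\int_0^{\pi/2}[\log(\sin x/x)]'\,dx=\frac12\log(2/\pi)$. Hence

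$$2\Sigma=\log(8m/\pi^2)+o(1).\tag{4.3}$$

On the right edge we use the positivity of the parent, which gives $|M(m+it)|\le M(m)=1$. With $t=vd$, Lemma 2.1 yields

$$\log|Q(m+it)|\le\sum_{j=1}^k\log\frac{|j+it|}j\le d\int_0^1\log\frac{|x+iv|}x\,dx.$$

Let $\psi=\Gamma'/\Gamma$. A classical form of Binet's formula is

$$\psi(x+\tfrac12)=\log x+\int_0^\infty\frac{2t\,dt}{(t^2+x^2)(e^{2\pi t}+1)},\qquad x>0.$$

After an integration by parts and a change of scale, it becomes

$$\int_{-\infty}^\infty\frac{\pi\log|x+iv|}{2(1+\cosh\pi v)}\,dv=\log2+\psi\Big(\frac{x+1}2\Big).$$

Since $d\sin\theta\to\pi/4$, dominated convergence gives

$$\limsup I_+\le\frac14\int_0^1\Big[\log2+\psi\Big(\frac{x+1}2\Big)-\log x\Big]dx=\frac14\log\frac{2e}\pi.\tag{4.4}$$

On the left edge, Plancherel's theorem gives $\int|Q(-\frac14+it)|^2dt=2\pi T_m$. By Jensen's inequality,

$$2I_-\le\kappa\log(2\pi T_m/\kappa)+\int\omega_-\log\omega_-.\tag{4.5}$$

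The densities $\omega_-$ are bounded by $C/(1+t^2)$ uniformly in $m$. They converge to the Cauchy density of scale $\frac14$, whose entropy is $\log\pi$. So the last integral tends to $-\log\pi$.

Combining (4.2)–(4.5),

$$\kappa\log(2\pi T_m)\ge\log\frac{8m}\pi-\frac12\log\frac{2e}\pi+o(1).$$

The right side is eventually positive and $\kappa<1$. Therefore $T_m\ge(1+o(1))\frac m\pi\sqrt{8/(\pi e)}$.

*Upper bound for $T_m$.* Fix $\eta>0$ and put

$$y(u)=e^{-\eta u}\int_0^ue^{-\eta v}\rho(v)\,dv.$$

Its Laplace transform is

$$Y(p)=\frac{e^{-N\Lambda(p+2\eta)}}{p+\eta}.$$

Choose $c$ with $\Lambda(\eta)/\eta<c<2/\pi$. For large $N$, Lemma 4.1 gives $y>0$ on $(0,cN]$. For $u\ge cN$, the bound $|\rho|\le1$ gives

$$e^{\eta u}y(u)\ge e^{-N\Lambda(\eta)}-\eta^{-1}e^{-\eta cN},$$

which is also positive for large $N$. Thus $y\ge0$, and $B(y)=Y(0)\le1/\eta$.

By (4.1), $Y(p)=O(|p|^{-k-3/2})$ for $\operatorname{Re}p\ge0$. Hence $y$, extended by zero to $u<0$, has $k$ continuous derivatives. The Laplace transform of $y^{(k)}$ is $p^kY(p)=p^{-3/2}F(1/p)$, where by (4.1)

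$$F(q)=(1+\eta q)^{-1}(1+2\eta q)^{-N}\exp\Big\{-N\Lambda\Big(\frac q{1+2\eta q}\Big)\Big\}.$$

Put $a=2\eta+2/\pi$. For $q=x+i\xi$ with $x>0$,

$$F(q/N)\to e^{-aq},\qquad|F(q/N)|\le(1+2\eta x)^{-1}.\tag{4.6}$$

To compute $A(y)$, insert $u^{-m}=\frac1{k!}\int_0^\infty p^ke^{-pu}dp$ and substitute $q=1/p$. By (4.6) and dominated convergence,

$$k!\,A(y)=\int_0^\infty q^{-1/2}F(q)\,dq\sim\sqrt{\frac\pi{aN}}.$$

To compute $V(y)$, insert $u^{-3/2}=\frac{2^{3/2}}{\Gamma(3/2)}\int_0^\infty\sigma^{1/2}e^{-2\sigma u}d\sigma$ and apply Plancherel's theorem on each line $\operatorname{Re}p=\sigma$. The substitution $q=1/p$ in the resulting area integral gives

$$V(y)=\Big(\frac2\pi\Big)^{3/2}\int_0^\infty\!\!\int_{-\infty}^\infty\frac{|F(x+i\xi)|^2\,x^{1/2}}{x^2+\xi^2}\,d\xi\,dx.$$

This is finite by (4.6), so $y\in\mathcal C$. Again by (4.6) and dominated convergence,

$$V(y)\sim\Big(\frac2\pi\Big)^{3/2}\frac\pi{\sqrt N}\int_0^\infty x^{-1/2}e^{-2ax}dx=\frac2{\sqrt{aN}}.$$

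Finally $(k!)^{1/(2m)}\sim\sqrt{m/e}$. So (3.2) gives

$$T_m\le\tau(y)\le(1+o(1))\,\frac{2\sqrt{aN}}\pi\sqrt{\frac me}=(1+o(1))\,\frac{2m}\pi\sqrt{\frac ae}.$$

Letting $\eta\to0$, so that $a\to2/\pi$, completes the proof. ∎

**Remarks:**

(i) In the limit the best jackknife saves about 3.2 per cent of the observations needed by $G_m$. Read the other way, Theorem 4.1 shows that no choice of symmetric nonnegative kernel and bandwidth ratios can save more in the limit.

(ii) The gain does not come from cancelling the leading bias term at the expense of later ones. For $m\ge4$, rescale $L_m^*$ so that $\mu(L_m^*)=\mu(G_m)$. The two estimates then obey the same bound in Theorem 2.1(c) at every bandwidth, while $R(L_m^*)<R(G_m)$.

(iii) For $m\ge4$ we have determined the structure of $K_m^*$ but not a closed formula for it. Optimality is asserted only within $\mathcal J_m$.

## References

Ascoli, R. G. (2018). Limitations of Richardson extrapolation for kernel density estimation. arXiv:1812.08619.

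Berlinet, A. (1993). Hierarchies of higher order kernels. *Probab. Theory Related Fields* 94, 489–504.

Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* 7, 536–541.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113, 767–779.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25, 631–650.

de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory* 1, 46–69.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14, 153–158.

Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B* 47, 238–252.

Granovsky, B. L. and Müller, H.-G. (1989). On the optimality of a class of polynomial kernel functions. *Statistics and Decisions* 7, 301–312.

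Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *J. Nonparametric Statist.* 3, 81–94.

Mynbaev, K. T., Nadarajah, S., Withers, C. S. and Aipenova, A. S. (2014). Improving bias in kernel density estimation. *Statist. Probab. Lett.* 94, 106–112.

Robbins, H. (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* 31, 85–99.

Rustagi, J. S. and Dynin, S. Bias reduction of kernel density estimates.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 420–423.

Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. *Canad. J. Statist.* 18, 197–204.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 299–308.
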